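# Dimension-Free Hessian Sampling for Cubic Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-sampled cubic regularization needs its Hessian estimate $B$ to be accurate only along the step $s$. Because the step depends on the sample, existing analyses bound the whole operator norm of the error and require a sample of order $\|s\|^{-2}\log d$. We determine what the directional condition itself costs when the step comes from the Lanczos process. Our main tool is a Bernstein inequality for vectors in the Krylov space of $B$, in which the dimension is replaced by a number computable from the Lanczos coefficients. For the usual Lanczos solver it gives a sample size that we prove sharp up to logarithms. At accuracy $\epsilon$ and in unrestricted dimension, this size is $\epsilon^{-9/4}$ under the standard termination criterion and $\epsilon^{-5/4}$ under a tolerance proportional to the step length. A small change to the solver lowers it to $O(\epsilon^{-1}\log\epsilon^{-1})$ in every dimension, which is optimal up to the logarithm, and preserves the $O(\epsilon^{-3/2})$ iteration bound.

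## 1 Introduction

Let
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
be a smooth, possibly non-convex finite sum. Cubic regularization finds a point with $\|\nabla f\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations (Nesterov & Polyak, 2006). Cartis et al. (2011) showed that the model may be minimized over a Krylov space. They also showed that the Hessian $H$ may be replaced by any $B$ that agrees with it along the step:
$$\|(B-H)s\|\le C_H\|s\|^2. \tag{1}$$

In the SCR method of Kohler & Lucchi (2017), $B$ is an average of $N$ sampled Hessians, each of norm at most $\kappa$. They obtain (1) from the matrix Bernstein inequality once
$$N\gtrsim \frac{\kappa^2\log(d/\delta)}{C_H^2\|s\|^2}, \tag{2}$$
where $\delta$ is the failure probability. In their appendix they remark that passing through the operator norm may be wasteful, since (1) concerns a single vector.

For a fixed vector, no $\log d$ would be needed. The step, however, is computed from $B$ by a procedure that searches for low curvature, and sampling errors create low curvature. We therefore ask: *how large must the sample be for the step that the Lanczos process actually returns to satisfy (1), and must that size depend on $d$?*

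We make the following contributions.

- We prove a deviation bound that holds for all vectors in the Krylov spaces of $B$ simultaneously. It has the form of the matrix Bernstein inequality, with a reciprocal Christoffel function in place of $d$ (Theorem 3).
- We answer the question for the usual solver. Let $\sigma$ be the cubic weight and $\lambda=\sigma\|s\|$. Suppose that Lanczos stops when the model gradient has norm at most $\gamma\|s\|$, where $\gamma\ll\lambda\ll\kappa$. Up to logarithms that do not involve $d$, the worst-case sample size for (1) with $C_H=\sigma/2$ is
$$\frac{\kappa^2}{\lambda^2}\,\min\Big\{\log d,\ \frac{\kappa^{1/2}\lambda^{3/2}}{\gamma^2}\Big\} \tag{3}$$
(Theorems 6 and 8).
- We give a variant, *anchored Lanczos*, for which the minimum in (3) is replaced by a single dimension-free logarithm when $\gamma\asymp\lambda$ (Corollary 7). This removes $d$ from the first-order complexity of SCR (Theorem 9).

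The table shows the resulting costs per iteration in the regime $\|s\|\asymp\sqrt\epsilon$, $\|\nabla f\|\asymp\epsilon$, which governs the worst-case analysis.

| Subproblem solver | Sample size for (1), $d$ unrestricted | Lanczos steps |
|---|---|---|
| Exact minimizer | unbounded | – |
| Lanczos, criterion of SCR ($\gamma\asymp\epsilon$) | $\tilde\Theta(\epsilon^{-9/4})$ | $\tilde\Theta(\epsilon^{-3/2})$ |
| Lanczos, $\gamma\asymp\sqrt\epsilon$ | $\tilde\Theta(\epsilon^{-5/4})$ | $\tilde\Theta(\epsilon^{-1/2})$ |
| Anchored Lanczos, $\gamma\asymp\sqrt\epsilon$ | $O(\epsilon^{-1}\log\epsilon^{-1})$ | $O(\epsilon^{-1/4}\log\epsilon^{-1})$ |

## 2 Related work

**Sub-sampled second-order methods.** Later analyses of sub-sampled cubic regularization also control the error in operator norm and keep the factor $\log d$ (Tripuraneni et al., 2018; Xu et al., 2020; Bellavia et al., 2021). The factor remains under variance reduction (Zhou & Gu, 2020).

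The closest dimension-free result that we know is due to Bollapragada et al. (2019). They assume that all sampled Hessians are uniformly positive definite, which lets them apply the error to a vector that does not depend on the sample. That argument is unavailable for indefinite models. One can also avoid $d$ by drawing a fresh sample for each Hessian-vector product (Arjevani et al., 2020), but then no fixed model is being minimized.

**Dimension-free concentration.** In operator-norm bounds, $d$ can be replaced by an intrinsic dimension of the form trace over norm (Minsker, 2017; Zhivotovskiy, 2021; Martinez-Taboada & Ramdas, 2026). Xu et al. (2020) use this for Hessian sampling. The intrinsic dimension can be as large as $d$, and we make no assumption on traces. Chen et al. (2021) showed that a random product formula applied to a fixed quantum state avoids the dimensional factor. Our vector is instead selected by an adaptive algorithm that may amplify parts of the spectrum exponentially.

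**Krylov solvers.** Carmon & Duchi (2018, 2020) bound the suboptimality of the Lanczos iterates for the cubic model. Residual bounds are given by Gould & Simoncini (2020) and used by Curtis & Wang (2022). A total of $\tilde O(\epsilon^{-7/4})$ products with the Hessian is known for several solvers (Carmon & Duchi, 2020; Royer et al., 2020), so the new part of Theorem 9 is its sample size.

Several of our ideas have older relatives. Early stopping regularizes conjugate gradients on noisy positive semidefinite problems (Nemirovski, 1986; Blanchard & Krämer, 2010). Lanczos can be far from optimal at reducing eigenvector residuals (Kuczyński, 1986). The correction in our solver is a proximal-point step.

## 3 Formulation

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Scalars added to matrices are multiples of the identity, and arithmetic is exact.

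### 3.1 Objective function

Fix an iterate $x$, and write $H_i=\nabla^2f_i(x)$ and $H=\nabla^2 f(x)$. Given a gradient estimate $g\neq0$, sampled indices $i_1,\dots,i_N$ and $\sigma>0$, set
$$B=\frac1N\sum_{t=1}^N H_{i_t},\qquad X=B-H,\qquad m(s)=g^\top s+\frac12s^\top Bs+\frac\sigma3\|s\|^3 .$$

### 3.2 Approximate model minimization

Let $\mathcal K_j=\operatorname{span}\{g,Bg,\dots,B^{j-1}g\}$. The Lanczos process builds an orthonormal basis $Q_j=(q_1,\dots,q_j)$ of $\mathcal K_j$. We choose signs so that
$$q_1=-g/\|g\|,\qquad Bq_j=-\beta_{j-1}q_{j-1}+\alpha_jq_j-\beta_jq_{j+1},$$
with $\beta_j>0$ until $\mathcal K_j$ is invariant. We consider only indices up to that point. The matrix $T_j=Q_j^\top BQ_j$ is tridiagonal with negative off-diagonal entries.

Let $s_j$ minimize $m$ over $\mathcal K_j$, and put $\lambda_j=\sigma\|s_j\|$. The **plain solver** returns the first $s_j$ that passes the test
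$$\|\nabla m(s)\|\le\gamma\|s\|. \tag{4}$$
For steps of length at most one, the termination criterion of Cartis et al. (2011) and of SCR is exactly (4) with $\gamma=\kappa_\theta\|g\|$, where $\kappa_\theta\in(0,1)$ is a parameter.

### 3.3 Algorithm

The plain solver can fail (4) for a long time while $\lambda_j$ creeps upward, and during that time it amplifies spurious negative curvature. Algorithm 1 prevents this by tying the candidate step to an earlier iterate until $\lambda_j$ has grown noticeably.

> **Algorithm 1 (Anchored Lanczos).** Input: $B,g,\sigma,\gamma$. Set the anchor $k=1$. For $j=1,2,\dots$:
>
> 1. Perform Lanczos step $j$ and compute $s_j$ and $\lambda_j$.
> 2. If $\lambda_j>\lambda_k+\gamma/4$, set $k=j$.
> 3. Compute $\hat s_j=\arg\min_{s\in\mathcal K_j}\ m(s)+\frac\gamma4\|s-s_k\|^2$.
> 4. If $\hat s_j$ satisfies (4), return it.

Step 3 is a second tridiagonal cubic problem and needs no additional product with $B$. To treat both solvers together, put
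$$\omega=\begin{cases}\sqrt{\kappa/\gamma}&\text{for the plain solver,}\\ 1&\text{for Algorithm 1.}\end{cases}$$

## 4 Theoretical analysis

We first state the deviation bound and turn it into sampling conditions. We then give the lower bound and the complexity of the outer method. All proofs are in the Appendix.

### 4.1 Assumptions

**Assumption 1 (Bounded Hessians).** $\|\nabla^2 f_i\|\le\kappa$ everywhere, for all $i$.

**Assumption 2 (Sampling).** The indices $i_1,\dots,i_N$ are independent, uniform, and independent of $x$ and $g$.

Both assumptions hold throughout, and we condition on $x$ and $g$. We write $v^2=\|\frac1n\sum_i(H_i-H)^2\|$, so that $v\le\kappa$. Also $\|X\|\le2\kappa$. Fix $\delta\in(0,1)$.

### 4.2 Sampling conditions

#### 4.2.1 Deviation in the Krylov space

Define
$$D_j(\mu)=\max_{\deg\phi<j}\ \frac{\phi(-\mu)^2\,\|g\|^2}{\|\phi(B)g\|^2},$$
where $\phi$ ranges over nonzero real polynomials. This is the reciprocal Christoffel function of the spectral measure of $(B,g)$ at $-\mu$ (Nevai, 1986). It measures how strongly $j$ Lanczos steps could amplify an eigenvalue located there. By (7) below, it can be computed from $T_j$ in $O(j)$ operations.

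> **Theorem 3 (Krylov deviation bound).** There is an absolute constant $C_0$ such that the following holds with probability at least $1-\delta$, simultaneously for all $j$, all $\lambda\ge0$ with $T_j+\lambda\succeq0$, and all $a\in(0,\kappa]$. If
> $$N\ge C_0\Big(\frac{v^2}{a^2}+\frac\kappa a\Big)\ell,\qquad \ell=\log\frac{16(\kappa+\lambda)^2D_j(\lambda+a)}{a^2\delta},$$
> then every $s\in\mathcal K_j$ satisfies
> $$\|(B-H)s\|\le a\|s\|+\|(B+\lambda)s+g\|.$$

The theorem does not refer to any solver, so it applies equally to conjugate gradient and trust-region steps. For a cubic step with $\lambda=\sigma\|s\|$, the last term is $\|\nabla m(s)\|$.

#### 4.2.2 Hessian sampling

The next two lemmas are deterministic. In them, either solver is run with $0<\gamma\le\kappa$ and returns $s$ after $J$ steps. We write
$$\lambda=\sigma\|s\|,\qquad \Gamma=2(\kappa+\lambda)/\gamma .$$

**Lemma 4 (Model decrease).** $m(s)\le-\frac\sigma6\|s\|^3$ and $\lambda_J\le\lambda+\gamma$.

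**Lemma 5 (Amplification at termination).** For every $a\in[\gamma,\kappa]$,
$$\log D_J(\lambda+\gamma+a)\le C\omega\Big(\frac{\lambda+a}{\gamma}\Big)^{3/2}\log\Gamma .$$
Moreover,
$$J\le C\omega\Big(1+\frac\lambda\gamma\Big)\sqrt{\frac\kappa\gamma}\,\log\Gamma .$$

> **Theorem 6 (Hessian sampling).** With probability at least $1-\delta$, the following holds for both solvers and all $\sigma>0$, $\gamma\in(0,\kappa]$ and $\eta\ge3\gamma$. If
> $$N\ge C\,\frac{\kappa^2}{\eta^2}\Big[\omega\Big(\frac{\lambda+\eta}{\gamma}\Big)^{3/2}\log\Gamma+\log\frac1\delta\Big], \tag{5}$$
> then the returned step satisfies $\|(B-H)s\|\le\eta\|s\|$.

The event does not depend on $\eta$, so one may take $\eta=C_H\|s\|$ after seeing the step. The sample size can also be fixed in advance.

> **Corollary 7.** Let $\theta\in(0,1]$ and $\gamma\in(0,\kappa]$. If
> $$N\ge C\,\omega\,\theta^{-3/2}\,\frac{\kappa^2}{\gamma^2}\log\frac{2\kappa}{\theta\gamma\delta},$$
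> then with probability at least $1-\delta$, for all $\sigma>0$,
> $$\|(B-H)s\|\le\max\{3\gamma,\ \theta\sigma\|s\|\}\,\|s\|.$$

Thus (1) holds with $C_H=\theta\sigma$ whenever $\|s\|\ge3\gamma/C_H$. For Algorithm 1, fixed $\theta$ and steps of that length, this is condition (2) with $\kappa/\gamma$ in place of $d$. The factor $\kappa^2/\gamma^2$ is necessary even for $d=1$, as the example $H_i=\pm\kappa$ shows.

#### 4.2.3 Lower bound

The additional factor $\omega$ for the plain solver cannot be removed.

> **Theorem 8 (Necessary sample size).** There is an absolute constant $c>0$ with the following property. Suppose that positive numbers $\kappa,\bar\lambda,\sigma,\gamma,G$ and integers $N,d$ satisfy
> $$\bar\lambda\le c\kappa,\qquad G\le c\,\frac{\bar\lambda}{\sigma}\min\{\bar\lambda,\sqrt{\kappa\gamma}\},$$
> $$\frac{\kappa^2}{\bar\lambda^2}\le N\le\frac{c\,\kappa^2}{\bar\lambda^2\log N}\min\Big\{\log d,\ \frac{\kappa^{1/2}\bar\lambda^{3/2}}{\gamma^2}\Big\}. \tag{6}$$
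> Then there are finitely many symmetric $d\times d$ matrices $H_i$ with $\|H_i\|\le\kappa$, and a vector $g$ with $\|g\|=G$, such that with probability at least $0.99$ the output of the plain solver satisfies
> $$0.9\bar\lambda\le\sigma\|s\|\le1.1\bar\lambda,\qquad s^\top(H-B)s\ge0.9\,\sigma\|s\|^3 .$$
> Moreover, the true quadratic $g^\top s+\frac12s^\top Hs$ decreases by at most a tenth of the predicted amount $-m(s)$. The same conclusions hold for the exact minimizer of $m$.

So (1) fails for every $C_H<0.9\sigma$, and on a quadratic objective the ratio test of SCR, with its threshold $0.2$, rejects the step. Theorem 8, Theorem 6 with $\eta=\lambda/2$, and (2) together give (3). The choice $G=\epsilon$, $\gamma=\kappa_\theta\epsilon$, with $\bar\lambda$ a large multiple of $\sqrt\epsilon$, is admissible. Hence the lower bound covers the unmodified criterion of SCR.

### 4.3 Convergence analysis

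> **Theorem 9 (First-order worst-case complexity).** Suppose that $\nabla^2f$ is $L$-Lipschitz, $f(x_0)-\inf f\le\Delta$ and $0<\epsilon\le\kappa^2/L$. Set
> $$\sigma=2L,\quad \gamma=\frac{\sqrt{L\epsilon}}{24},\quad t_\epsilon=1+\big\lfloor24\Delta\sqrt L\,\epsilon^{-3/2}\big\rfloor,\quad N\ge C\frac{\kappa^2}{L\epsilon}\log\frac{2\kappa^2t_\epsilon}{L\epsilon\delta}.$$
> In each iteration, take $g$ with $\|g-\nabla f(x)\|\le\epsilon/16$, draw a new Hessian sample, compute $s$ by Algorithm 1 (with $s=0$ if $g=0$), and move to $x+s$. Stop after the first step with $\|s\|<\frac12\sqrt{\epsilon/L}$.
>
> With probability at least $1-\delta$, the method stops within $t_\epsilon$ iterations at a point with $\|\nabla f\|\le\epsilon$. It performs at most $Ct_\epsilon\sqrt{\kappa/\gamma}\log(\kappa/\gamma)$ Lanczos steps in total.

If $\|\nabla f_i\|\le\kappa_f$, then $O(\kappa_f^2\epsilon^{-2}\log(2t_\epsilon/\delta))$ sampled gradients per iteration give the required accuracy, with additional failure probability $\delta$ (Pinelis, 1994). No sample size or iteration count then depends on $d$.

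## 5 Conclusion

The cost of the directional condition (1) depends on the subproblem solver. Exact minimization needs a sample that grows with the dimension. The usual Lanczos solver admits a dimension-free sample size, but with a worse power of $\epsilon$. Anchored Lanczos needs only the one-dimensional sample size, up to a logarithm.

Our sample sizes improve on (2) only when $\log d$ is large compared with $\log(1/\epsilon)$, and we have not optimized constants or run experiments. Theorem 8 concerns a single iteration. We give no second-order guarantee, since a Krylov space started at $g$ can miss negative curvature.

## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Sekhari, A., Sridharan, K. Second-order information in non-convex stochastic optimization: power and limitations. *COLT*, 2020.
- Bellavia, S., Gurioli, G., Morini, B. Adaptive cubic regularization methods with dynamic inexact Hessian information and applications to finite-sum minimization. *IMA J. Numer. Anal.*, 2021.
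- Blanchard, G., Krämer, N. Optimal learning rates for kernel conjugate gradient regression. *NIPS*, 2010.
- Bollapragada, R., Byrd, R., Nocedal, J. Exact and inexact subsampled Newton methods for optimization. *IMA J. Numer. Anal.*, 2019.
- Carmon, Y., Duchi, J. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. *NeurIPS*, 2018.
- Carmon, Y., Duchi, J. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 2020.
- Cartis, C., Gould, N., Lange, M. On monotonic estimates of the norm of the minimizers of regularized quadratic functions in Krylov spaces. *BIT*, 2020.
- Cartis, C., Gould, N., Toint, P. Adaptive cubic regularisation methods for unconstrained optimization, Parts I and II. *Math. Program.*, 2011.
- Chen, C.-F., Huang, H.-Y., Kueng, R., Tropp, J. Concentration for random product formulas. *PRX Quantum*, 2021.
- Curtis, F., Wang, Q. Worst-case complexity of TRACE with inexact subproblem solutions for nonconvex smooth optimization. arXiv:2204.11322, 2022.
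- Efron, B., Stein, C. The jackknife estimate of variance. *Ann. Statist.*, 1981.
- Gould, N., Simoncini, V. Error estimates for iterative algorithms for minimizing regularized quadratic subproblems. *Optim. Methods Softw.*, 2020.
- Kohler, J. M., Lucchi, A. Sub-sampled cubic regularization for non-convex optimization. *ICML*, 2017.
- Kuczyński, J. On the optimal solution of large eigenpair problems. *J. Complexity*, 1986.
- Martinez-Taboada, D., Ramdas, A. Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278, 2026.
- Minsker, S. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
- Nemirovski, A. The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.*, 1986.
- Nesterov, Y., Polyak, B. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
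- Nevai, P. Géza Freud, orthogonal polynomials and Christoffel functions. A case study. *J. Approx. Theory*, 1986.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- Royer, C., O'Neill, M., Wright, S. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Math. Program.*, 2020.
- Tripuraneni, N., Stern, M., Jin, C., Regier, J., Jordan, M. Stochastic cubic regularization for fast nonconvex optimization. *NeurIPS*, 2018.
- Xu, P., Roosta, F., Mahoney, M. Newton-type methods for non-convex optimization under inexact Hessian information. *Math. Program.*, 2020.
- Zhivotovskiy, N. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.
- Zhou, D., Gu, Q. Stochastic recursive variance-reduced cubic regularization methods. *AISTATS*, 2020.

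## A Appendix

### A.1 Concentration inequalities

We first bound $X$ on vectors that have low degree in the sample. We then pass to analytic functions of $B$, and finally to the Krylov space.

For a function $\psi$ of the sample with values in $\mathbb C^d$, let $\|\psi\|_2=(\mathbb E\|\psi\|^2)^{1/2}$. Say that $\psi$ has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ of $i_1,\dots,i_N$. Multiplication by $X$ raises the degree by at most one, and a deterministic matrix does not raise it.

**Lemma 10.** If $\psi$ has degree less than $k$, then
$$\|X\psi\|_2\le2\big(v\sqrt{k/N}+\kappa k/N\big)\|\psi\|_2 .$$

*Proof:* Let $\mathbb E_t$ average over $i_t$, and put $\partial_t=1-\mathbb E_t$ and $X_t=H_{i_t}-H$. By the Hoeffding decomposition (Efron & Stein, 1981), any $u$ of degree at most $k$ satisfies $\sum_t\|\partial_tu\|_2^2\le k\|u\|_2^2$. This applies to $\psi$ and to $u=X\psi$.

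In the inner product of $\|\cdot\|_2$ we have $\langle\mathbb E_tu,X_t\mathbb E_t\psi\rangle=0$. Also $\|X_t\mathbb E_t\psi\|_2\le v\|\psi\|_2$, and likewise for $u$. Splitting both vectors by $1=\mathbb E_t+\partial_t$ gives
$$|\langle u,X_t\psi\rangle|\le v\|\partial_tu\|_2\|\psi\|_2+v\|u\|_2\|\partial_t\psi\|_2+2\kappa\|\partial_tu\|_2\|\partial_t\psi\|_2 .$$
Average over $t$, apply Cauchy–Schwarz, and use $\langle u,X\psi\rangle=\|u\|_2^2$. $\square$

Put $\eta_p=8(v\sqrt{p/N}+\kappa p/N)$. Let $\|\phi\|_{[\eta]}$ denote the $L^2$ norm of a function $\phi$ over the two lines $\operatorname{Im}z=\pm\eta$.

**Lemma 11.** With probability at least $1-\delta$, for every integer $p\ge1$ and every entire $\phi$ that tends to zero at infinity in the strip $|\operatorname{Im}z|\le\eta_p$,
$$\|X\phi(B)g\|\le\eta_p\|\phi(B)g\|+\frac{3\kappa}{\sqrt{2^p\eta_p\delta}}\,\|\phi\|_{[\eta_p]}\|g\| .$$

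*Proof:* Fix $p$ and write $\eta=\eta_p$. Let $\Pi$ project onto the eigenvectors of $X$ whose eigenvalues exceed $\eta$ in modulus. For $|\operatorname{Im}z|=\eta$ and $R=(H-z)^{-1}$, the resolvent identity gives
$$(B-z)^{-1}g=\psi-(B-z)^{-1}X(-RX)^{p-1}Rg,\qquad \psi=\sum_{k<p}(-RX)^kRg .$$

Both resolvents have norm at most $1/\eta$. By Lemma 10, $X$ multiplies $\|\cdot\|_2$ by at most $\eta/2$ on vectors of degree less than $2p$. Hence the remainder term has $\|\cdot\|_2$-norm at most $2^{-p}\|Rg\|$, and $\|\psi\|_2\le2\|Rg\|$. Since $\psi$ has degree less than $p$,
$$\|\Pi\psi\|_2\le\eta^{-p}\|X^p\psi\|_2\le2^{-p}\|\psi\|_2 .$$
Therefore $\|\Pi(B-z)^{-1}g\|_2\le3\cdot2^{-p}\|Rg\|$.

The integral of $\|Rg\|^2$ over the two lines equals $2\pi\|g\|^2/\eta$. By Markov's inequality, outside an event of probability $2^{-p}\delta$,
$$Y^2:=\int_{|\operatorname{Im}z|=\eta}\|\Pi(B-z)^{-1}g\|^2\,|dz|\le\frac{18\pi\|g\|^2}{2^p\eta\delta}.$$
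Cauchy's formula on the strip gives $\|\Pi\phi(B)g\|\le\|\phi\|_{[\eta]}Y/(2\pi)$ for all admissible $\phi$. Finally, $\|Xu\|\le\eta\|u\|+2\kappa\|\Pi u\|$ for every $u$. A union bound over $p$ finishes the proof. $\square$

Next, let $\pi_0=1$ and
$$\pi_i(\mu)=\frac{\det(T_i+\mu)}{\beta_1\cdots\beta_i},\qquad P_j(\mu)=(\pi_0(\mu),\dots,\pi_{j-1}(\mu))^\top .$$
The Lanczos recurrence gives $q_{i+1}=\pi_i(-B)q_1$, and therefore
$$D_j(\mu)=\|P_j(\mu)\|^2,\qquad (T_i+\mu)P_i(\mu)=\beta_i\pi_i(\mu)e_i . \tag{7}$$

**Lemma 12.** Let $1\le k\le j$, $T_j+\lambda\succeq0$, $0<a\le\kappa$ and $b\ge a$. Then
$$\frac{D_j(\lambda+a)}{D_k(\lambda+a)}\ge\frac14e^{2(j-k)\sqrt{a/\kappa}}, \tag{8}$$
$$\log\frac{D_j(\lambda+b)}{D_k(\lambda+b)}\le2\sqrt{\frac ba}\,\log\Big(\frac{16\kappa^2k}{a^2}\,\frac{D_j(\lambda+a)}{D_k(\lambda+a)}\Big). \tag{9}$$

*Proof:* For $\deg\phi<j$ we have $\|\phi(B)q_1\|=\|\phi(T_j)e_1\|$. The spectrum of $T_j$ lies in an interval of length $2\kappa$ to the right of $-\lambda$. Multiply the extremal polynomial for $D_k(\lambda+a)$ by the Chebyshev polynomial of degree $j-k$ for this interval. Since $\operatorname{arcosh}(1+a/\kappa)\ge\sqrt{a/\kappa}$, this proves (8).

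For (9), choose $l<k$ with $\pi_l(\lambda+a)^2\ge D_k(\lambda+a)/k$, and let $k\le i<j$. For $x\ge0$ and complex $w$ we have $|x+w^2|\ge(\operatorname{Re}w)^2$. So on the half-plane $\operatorname{Re}w>\sqrt a/2$, neither $\pi_i$ nor $\pi_l$ vanishes at $\lambda+w^2$, and $\|(T_i+\lambda+w^2)^{-1}\|\le4/a$. By (7) and $\beta_i\le\kappa$, the harmonic function
$$u(w)=\log\Big(A\,\Big|\frac{\pi_i(\lambda+w^2)}{\pi_l(\lambda+w^2)}\Big|^2\Big),\qquad A=\frac{16\kappa^2}{a^2},$$
is nonnegative there.

Harnack's inequality for a half-plane says that $u(w)/(w-\sqrt a/2)$ is nonincreasing along the real axis. Hence $u(\sqrt b)\le t\,u(\sqrt a)$ with $t=2\sqrt{b/a}$. Since $t\ge1$ and $A\ge1$,
$$\frac{D_j(\lambda+b)}{D_k(\lambda+b)}\le1+\sum_{i=k}^{j-1}\frac{\pi_i(\lambda+b)^2}{\pi_l(\lambda+b)^2}\le1+\sum_{i=k}^{j-1}\Big(\frac{Ak\,\pi_i(\lambda+a)^2}{D_k(\lambda+a)}\Big)^t\le\Big(Ak\,\frac{D_j(\lambda+a)}{D_k(\lambda+a)}\Big)^t. \quad\square$$

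***Proof of Theorem 3:*** Work on the event of Lemma 11. That lemma also applies to functions of $A=B+\lambda$, because a real translation preserves $\|\cdot\|_{[\eta]}$. Put
$$r=As+g,\qquad M=a\|s\|+\|r\| .$$
We must show $\|Xs\|\le M$. Note that $\|g\|\le(\kappa+\lambda)\|s\|+\|r\|\le e^\ell M$.

*Step 1: growth of the polynomial.* Write $s=Q_jy=\phi(A)g$, where $\phi(z)=-y^\top P_j(\lambda-z)/\|g\|$. For $i<j$, the factorization of $\pi_i$ and $T_i+\lambda\succeq0$ give $|\pi_i(\lambda-z)|\le\pi_i(\lambda+a+|z|)$. By Cauchy–Schwarz and (9) with $k=1$,
$$|\phi(z)|\,\|g\|\le\|s\|\exp\big(\ell\sqrt{1+|z|/a}\big). \tag{10}$$

*Step 2: cut-offs.* For $k\ge0$ put $a_k=4^ka$ and $\ell_k=2^k\lceil\ell\rceil$. Define the entire functions
$$\chi_k(z)=e^{-w}\sum_{i<\ell_k}\frac{w^i}{i!}\quad\text{with }w=\frac{\ell_kz^2}{a_k^2},\qquad \psi_k(z)=\frac{1-\chi_k(z)}z,\qquad \phi_k=\chi_k\phi-\psi_k .$$
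For real $x$, $1-\chi_k(x)$ is the probability that a Poisson variable of mean $w$ is at least $\ell_k$. It is therefore at most $\min\{1,x^2/a_k^2\}$, so $|\psi_k(x)|\le1/a_k$.

Since $\phi_k(A)g=s-\psi_k(A)r$, we obtain $s=\sum_{k\ge0}u_k$, where
$$u_0=\phi_0(A)g,\qquad u_k=(\phi_k-\phi_{k-1})(A)g,\qquad \|u_k\|\le5\cdot4^{-k}M/a . \tag{11}$$

Now let $|\operatorname{Im}z|\le a_k$ and $t=|\operatorname{Re}z|/a_k$. Then
$$|\chi_k(z)|\le2^{\ell_k}e^{|w|/2-\operatorname{Re}w}\le e^{\ell_k(2.2-t^2/2)} .$$
The exponent in (10) is at most $\ell_k\sqrt{2+t}\le\ell_k(1.6+t^2/4)$. Therefore
$$|\phi_k(z)|\,\|g\|\le e^{4\ell_k-t^2/4}\|s\|+2e^{3\ell_k}\|g\|/|z| .$$
In particular, $\phi_k$ tends to zero in this strip. Integrating gives
$$\|\phi_k\|_{[\eta]}\|g\|\le Ce^{5\ell_k}M/\sqrt a\qquad\text{for }a/40\le\eta\le a_k. \tag{12}$$

*Step 3: summation.* Let $p$ be the largest integer with $\eta_p\le a/20$. By the hypothesis on $N$, the ratio $p/\ell$ exceeds any prescribed constant once $C_0$ is large. Maximality gives $\eta_p\ge a/40$, and so
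$$a/40\le\eta_{2^kp}\le2^ka/20\le a_k/4 .$$
Apply Lemma 11 to $u_k$ with the integer $2^kp$. By (11), (12) and $\kappa/(a\sqrt\delta)\le e^\ell$,
$$\|Xu_k\|\le2^{-k}\frac M4+C\big(e^{6\lceil\ell\rceil}2^{-p/2}\big)^{2^k}M .$$
The first terms sum to $M/2$. For large $C_0$, the second terms sum to at most $M/2$. $\square$

### A.2 Sampling schemes

Write $s_j=Q_jy_j$ and $\hat s_j=Q_j\hat y_j$, padding coordinate vectors with zeros where needed. Put
$$\hat\lambda_j=\sigma\|\hat s_j\|,\qquad \rho_j=\beta_je_j^\top y_j,\qquad \hat\rho_j=\beta_je_j^\top\hat y_j .$$
Inequalities between vectors are entrywise. The monotonicity in part (i) below is known (Cartis et al., 2020).

**Lemma 13.**

(i) We have $(T_j+\lambda_j)y_j=\|g\|e_1$, $T_j+\lambda_j\succ0$, $y_j>0$ and $\nabla m(s_j)=-\rho_jq_{j+1}$. The sequence $\lambda_j$ is increasing.

(ii) Let $k$ be the anchor used for $\hat s_j$. Then $\hat y_j>0$, $\hat\lambda_j\ge\lambda_k$, and
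$$\big(T_j+\hat\lambda_j+\tfrac\gamma2\big)\hat y_j=\|g\|e_1+\tfrac\gamma2y_k,\qquad \nabla m(\hat s_j)=-\tfrac\gamma2(\hat s_j-s_k)-\hat\rho_jq_{j+1}.$$
If $\hat s_j$ fails (4), then $\hat\rho_j>\frac\gamma2\|\hat s_j\|$.

*Proof:* A global minimizer of $-b^\top y+\frac12y^\top Ty+\frac\sigma3\|y\|^3$ satisfies $(T+\sigma\|y\|)y=b$ and $T+\sigma\|y\|\succeq0$. It is unique if this matrix is definite (Cartis et al., 2011, Part I, Theorem 3.1).

In both cases, $T=T_j+t$ with $t\in\{0,\gamma/2\}$, and $b=\|g\|e_1+ty_k$ is nonnegative and nonzero. By the Perron–Frobenius theorem, a null vector of $T+\sigma\|y\|$ could be taken positive, and so could not be orthogonal to $b$. The matrix is therefore definite. Its inverse has positive entries, so $y>0$. The gradient formulas follow from the Lanczos recurrence.

For $k<j$ and $\lambda'=\sigma\|y\|$, subtracting the equation for $y_k$ gives
$$(T_j+t+\lambda')(y-y_k)=\rho_ke_{k+1}+(\lambda_k-\lambda')y_k .$$
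If $\lambda'\le\lambda_k$, this forces $y>y_k\ge0$, which contradicts $\|y\|\le\|y_k\|$. For $k=j$ we have $\hat s_j=s_j$. This proves both monotonicity claims.

Finally, nonnegativity gives $\|\hat y_j-y_k\|^2\le2\|\hat y_j\|^2$. Hence $\|\nabla m(\hat s_j)\|^2\le\frac{\gamma^2}2\|\hat s_j\|^2+\hat\rho_j^2$, which proves the last claim. $\square$

In particular, for either solver a failed test at step $j$ implies $\beta_j>\gamma/2$. So both solvers terminate.

***Proof of Lemma 4:*** We use the identity
$$m(s)=\tfrac12g^\top s+\tfrac12s^\top\nabla m(s)-\tfrac\sigma6\|s\|^3 .$$
By Lemma 13, $g^\top s<0$. The quantity $s^\top\nabla m(s)$ vanishes for the plain solver. For Algorithm 1 it equals $-\frac\gamma2s^\top(s-s_k)$, which is nonpositive because $\|s\|\ge\|s_k\|$.

For the plain solver $\lambda_J=\lambda$. For Algorithm 1, $\lambda_J\le\lambda_k+\gamma/4\le\lambda+\gamma/4$. $\square$

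***Proof of Lemma 5:*** Put $h=\frac\gamma4\omega^{-2/3}$, so that $(\kappa+\lambda)/h\le\Gamma^C$. Split $\{1,\dots,J\}$ into consecutive windows. A new window begins whenever $\lambda_j$ exceeds its value at the start of the current window by more than $h$. For Algorithm 1, the windows begin exactly at the anchors. There are at most $1+(\lambda+\gamma)/h$ windows.

*Step 1: one window.* Fix a window $\{k,\dots,j\}$ and put
$$t=j-k,\qquad \mu_0=\lambda_j+h,\qquad \Phi=D_j(\mu_0)/D_k(\mu_0).$$
Then $\mu_0\le\lambda_k+2h$, and (8) gives
$$e^{t\sqrt{h/\kappa}}\le2\sqrt\Phi . \tag{13}$$
We claim that $\Phi\le\Gamma^C$. Every index $i$ with $k\le i<j$ failed the test. In the rest of this step, $\pi_i$, $P_i$ and $D_i$ are evaluated at $\mu_0$, where they are positive. We use $\|g\|\le(\kappa+\lambda_i)\|s_i\|$, which follows from Lemma 13.

For the plain solver, take the inner product of the second identity in (7) with $y_i$:
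$$\gamma\|s_i\|\pi_i\le\rho_i\pi_i=\|g\|+(\mu_0-\lambda_i)y_i^\top P_i\le\big(\kappa+\lambda+2h\sqrt{D_i}\big)\|s_i\| .$$
Put $A=(\kappa+\lambda)^2/(4h^2)$. Since $D_{i+1}=D_i+\pi_i^2$, we get
$$D_{i+1}+A\le(1+8h^2/\gamma^2)(D_i+A).$$
Our choice of $h$ makes $8h^2/\gamma^2=\sqrt{h/\kappa}$. As $D_k\ge1$, it follows that $\Phi\le(1+A)e^{t\sqrt{h/\kappa}}$. By (13), $\sqrt\Phi\le2(1+A)$.

For Algorithm 1, take the inner product with $\hat y_i$ instead:
$$\tfrac\gamma2\|\hat s_i\|\pi_i\le\hat\rho_i\pi_i=\|g\|+2h\,y_k^\top P_k-(\hat\lambda_i+2h-\mu_0)\,\hat y_i^\top P_i .$$
The subtracted term is nonnegative, and $\|s_k\|\le\|\hat s_i\|$. So the right side is at most $(\kappa+\lambda_k+2h)\sqrt{D_k}\,\|\hat s_i\|$. Hence $\Phi\le1+t\,\Gamma^C$. Since (13) gives $t\le2\sqrt{\kappa\Phi/h}$, the claim follows in this case too.

*Step 2: number of steps.* By (13) and the claim, each window contains at most $C\sqrt{\kappa/h}\log\Gamma$ indices. Multiplying by the number of windows gives the bound on $J$. In particular, $J\le\Gamma^C$.

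*Step 3: change of scale.* Let $\mu=\lambda+\gamma+a$. In each window, apply (9) with shift $\lambda_j$ and the scales $h\le\mu-\lambda_j$. This gives
$$\log\frac{D_j(\mu)}{D_k(\mu)}\le C\sqrt{\mu/h}\,\log\Gamma .$$
Between two windows, (7) and $\beta_j>\gamma/2$ give
$$D_{j+1}(\mu)/D_j(\mu)\le1+4(\kappa+\mu)^2/\gamma^2\le\Gamma^C .$$
There are at most $C\mu/h$ windows, and $D_1=1$. Therefore $\log D_J(\mu)\le C(\mu/h)^{3/2}\log\Gamma$. Since $h^{-3/2}=8\omega\gamma^{-3/2}$, this is the stated bound. $\square$

***Proof of Theorem 6:*** If $\eta\ge2\kappa$ there is nothing to prove. Otherwise apply Theorem 3 with $j=J$, shift $\lambda+\gamma$ and $a=\eta/3\in[\gamma,\kappa]$. The shift is admissible by Lemmas 4 and 13. The condition on $N$ follows from (5), Lemma 5 and $v\le\kappa$. By (4),
$$\|(B+\lambda+\gamma)s+g\|\le2\gamma\|s\|\le2a\|s\| .$$
Hence $\|Xs\|\le3a\|s\|$. $\square$

***Proof of Corollary 7:*** Take $\eta=\max\{3\gamma,\theta\lambda\}$. We may assume $\eta<2\kappa$. Then $\lambda+\eta\le2\eta/\theta$ and $\Gamma\le6\kappa/(\theta\gamma)$. Since $\eta^{-2}(\eta/\gamma)^{3/2}\le\gamma^{-2}$, the hypothesis implies (5). $\square$

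### A.3 Lower bound

***Proof of Theorem 8:*** The instance has two blocks. In the first, sampling creates a spurious negative eigenvalue whose weight in $g$ is exponentially small. The second is deterministic and keeps the residual above the tolerance until Lanczos has found that eigenvalue.

Multiplying $H_i,g,\sigma,\gamma,\bar\lambda$ by a common factor does not change the iterates, so assume $\kappa=4$. We fix a large absolute constant $C_1$ first and then take $c$ small.

*Step 1: the noisy block.* Let $K=\lceil N\bar\lambda^2\rceil$ and $n=100N^2$. By (6),
$$K\log N\le17c\min\{\log d,\ 2\bar\lambda^{3/2}/\gamma^2\}. \tag{14}$$
Take orthonormal vectors $e_A$ indexed by the sets $A\subseteq\{1,\dots,n\}$ with $|A|\le K$. Put $w_K=1$, and $w_k=10^{-3}$ for $k<K$. Define
$$U_ie_A=w_{|A|+1}\,e_{A\cup\{i\}}\quad\text{if }i\notin A\text{ and }|A|<K,$$
and $U_ie_A=0$ otherwise. The matrix $H_i'=-(U_i+U_i^\top)$ is a weighted matching, so $\|H_i'\|\le1$. Let $B'$ and $H'$ be the sample mean and the full mean of the $H_i'$.

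With probability at least $0.99$ the sampled indices are distinct. Assume this from now on. For $0\le k\le K$, consider the normalized sum of $e_A$ over all $k$-subsets of the sample. These vectors span a $B'$-invariant subspace containing $e_\emptyset$. On it, $B'$ is tridiagonal with zero diagonal and off-diagonal entries $-b_k$, where
$$b_k=w_k\sqrt{k(N-k+1)}/N .$$
So the spectral measure $\nu$ of $(B',e_\emptyset)$ does not depend on the sample.

We have $b_k\le b_K/1000$ for $k<K$. By Weyl's inequality and the symmetry of the spectrum, $\nu$ has extreme atoms $\pm\xi$ with $b_K\le\xi\le1.002\,b_K$. Its other atoms lie in $[-V,V]$, where $V=\xi/200$. For small $c$ we have $0.99\bar\lambda\le\xi\le1.04\bar\lambda$.

The positive eigenvector $(u_0,\dots,u_K)$ for $-\xi$ satisfies $b_ku_k\le\xi u_{k-1}$, and $\xi/b_k\le1002\sqrt{K/k}$. Multiplying these inequalities gives
$$\nu(\{-\xi\})\ge e^{-CK}. \tag{15}$$

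The block of $B'$ between levels $k-1$ and $k$ has absolute row sums at most $w_kk/N$ and absolute column sums at most $w_k$. Its norm is therefore at most $w_k\sqrt{k/N}$. The same holds for $H'$ with $n$ in place of $N$. Hence $\|B'\|\le1.01\xi$ and $\|H'\|\le V$.

*Step 2: the deterministic block.* Put
$$J=\big\lceil C_1K\log N/\sqrt\xi\big\rceil,\qquad F=V/J .$$
For small $c$, the number $F$ is as small as we wish, and (14) gives $\gamma^2\le F/100$.

Let $W$ be the $J\times J$ tridiagonal matrix with off-diagonal entries $-1$ and $W_{ll}=2-V-Fl$ for $l<J$. Its leading block $W_0$ of size $J-1$ satisfies $W_0\succ-2V$. Set
$$W_{JJ}=-\xi+e_{J-1}^\top(W_0+\xi)^{-1}e_{J-1}\in[-\xi,1].$$
Then $\|W\|\le4$, and $-\xi$ is an eigenvalue of $W$. By interlacing, the other eigenvalues $\theta_2,\dots,\theta_J$ exceed $-2V$.

Let $\nu_W$ be the spectral measure of $(W,e_1)$, with mass $p_l$ at $\theta_l$. Let $\bar\pi_l$ be the polynomials $\pi_l$ associated with $W$, and put $\bar D=\sum_{l<J}\bar\pi_l^2$. The mass of $\nu_W$ at $-\xi$ is $1/\bar D(\xi)$. Define $\tau$ by $\tau\,\nu(\{-\xi\})=1/\bar D(\xi)$, and set
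$$H_i=\operatorname{diag}(\theta_2,\dots,\theta_J)\oplus H_i',\qquad g\propto(\sqrt{p_2},\dots,\sqrt{p_J})\oplus\sqrt\tau\,e_\emptyset,\qquad\|g\|=G .$$
The dimension is at most $J+(n+1)^K\le N^{CK}\le d$ by (14), and we pad with zeros. By construction,
$$H\succeq-2V,\qquad B\succeq-1.01\xi. \tag{16}$$
The spectral measure of $(B,g)$ is proportional to $\nu_W+\tau\nu'$, where $\nu'$ is $\nu$ without its atom at $-\xi$.

*Step 3: Lanczos reproduces $W$.* For real $\mu$ put $c_l=2+\mu-V-Fl$. If a sequence satisfies $z_{l-1}+z_{l+1}=c_lz_l+\zeta_l$, then the quantities $E_l=z_l^2+z_{l+1}^2-c_lz_lz_{l+1}$ obey
$$E_l-E_{l-1}=Fz_{l-1}z_l+\zeta_l(z_{l+1}-z_{l-1}). \tag{17}$$
The sequence $z_0=0$, $z_l=\bar\pi_{l-1}(\mu)$ satisfies the recurrence with $\zeta=0$ for $1\le l<J$. We estimate it at three kinds of points.

- At $\mu=\xi$, we have $c_l\ge2\cosh(0.9\sqrt\xi)$. By induction $z_{l+1}\ge e^{0.9\sqrt\xi}z_l$, so $\bar D(\xi)\ge e^{1.8\sqrt\xi(J-1)}$.
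- For $|\mu|\le V$, we have $|c_l-2|\le3V$. Write $z_l=l+\sum_{t<l}(l-t)(c_t-2)z_t$ and compare with the constant coefficient $2+3V$. This gives $|z_l|\le le^{l\sqrt{3V}}$, so $\bar D(\mu)\le J^3e^{0.25\sqrt\xi J}$.
- At $\mu=-\xi$, we have $0\le c_l\le2-\xi$, so $E_l\ge\frac\xi2(z_l^2+z_{l+1}^2)$. Since $E_0=1$, (17) gives $E_l\le(1+F/\xi)^J\le2$. Hence $\bar D(-\xi)\le4J/\xi$.

Together with (15), these estimates give
$$\varepsilon_0:=\tau\int\bar D(-x)\,d\nu'(x)\le Ce^{CK}J^3\xi^{-1}N^{-1.5C_1K}.$$
Each of $J$, $1/\xi$ and $1/F$ is at most $400C_1N^3$. So $\varepsilon_0\le F^4$ when $C_1$ is large.

Under $\nu_W+\tau\nu'$, the polynomials $\bar\pi_l(-x)$ with $l<J$ have Gram matrix $I+Z$, where $Z\succeq0$ and $\operatorname{tr}Z=\varepsilon_0$. The bilinear form of multiplication by $x$ has matrix $W+Z'$, where $\|Z'\|\le\varepsilon_0$. Let $I+Z=R^\top R$ be the Cholesky factorization. Gram–Schmidt orthogonalization gives $T_J=R^{-\top}(W+Z')R^{-1}$.

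Since $Z\succeq0$, we have $\|R^{-1}\|\le1$ and $R_{ll}\ge1$. Thus $\|R-I\|_{\rm F}^2=\varepsilon_0-2\operatorname{tr}(R-I)\le\varepsilon_0$, and
$$\|T_J-W\|\le9F^2. \tag{18}$$

*Step 4: the test fails before step $J$.* Every $s_j$, and also the exact minimizer, satisfies
$$s^\top Bs=-\lambda\|s\|^2-g^\top s,\qquad\lambda=\sigma\|s\|. \tag{19}$$
By (16), $\lambda\le1.01\xi+\sigma G/\lambda$. Since $\sigma G\le c\bar\lambda^2$, it follows that $\lambda\le1.02\xi$.

Fix $i<J$. Put $(z_1,\dots,z_i)=y_i/\|y_i\|$ and $z_0=G/\|y_i\|\le5$, and let $z_l=0$ for $l>i$. These numbers are nonnegative. By Lemma 13 and (18), they satisfy the recurrence for $1\le l\le i$, with $\mu=\lambda_i$ and $\|\zeta\|\le9F^2$. Summing (17) gives, for $0\le k\le i$,
$$z_i^2=E_i\ge E_k+F\sum_{l\ge k}z_lz_{l+1}-60F^2. \tag{20}$$
Multiplying the recurrence by $z_l$ and summing gives $\sum_{l\ge0}z_lz_{l+1}\ge0.9$. With $\Lambda=\lambda_i-V\le1$, completing the square gives
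$$E_k=(z_k-z_{k+1})^2-(\Lambda-Fk)z_kz_{k+1}\ge-2\max\{\Lambda,0\}\,z_k^2 .$$
If $\Lambda>0$, then $\|y_i\|\ge V/\sigma$. The hypothesis on $G$ then yields $z_0^2\le\gamma/10\le\sqrt F/100$.

Suppose first that $\Lambda\le\sqrt F$. Then $E_0\ge-F/50$, and (20) with $k=0$ gives $z_i^2\ge F/2$.

Suppose next that $\Lambda>\sqrt F$. Put $k=\lfloor F^{-1/2}/4\rfloor$ and $\vartheta=F^{1/4}/2$. For $l\le2k$ we have $c_l\ge2+\sqrt F/2\ge2\cosh\vartheta$. The discrete maximum principle on $0\le l\le\min\{2k,i+1\}$ gives
$$z_l\le z_0e^{-\vartheta l}+e^{-\vartheta(2k-l)}+18F^{3/2}.$$
Since $F$ is small, it follows that $z_l\le z_0+F$ for $l\le k$ and that $z_k\le2F$. Hence $\sum_{l\le k}z_l^2\le0.01$, which forces $i>k$. We also get $\sum_{l\ge k}z_lz_{l+1}\ge0.89$ and $E_k\ge-8F^2$. So (20) again gives $z_i^2\ge F/2$.

In both cases, (18) gives $\beta_i\ge0.9$, and therefore
$$\|\nabla m(s_i)\|/\|s_i\|=\beta_iz_i\ge0.6\sqrt F>\gamma .$$

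*Step 5: the returned step.* The plain solver thus returns some $s_j$ with $j\ge J$. For this step, and for the exact minimizer, $T_J+\lambda\succeq0$. By (18), $\lambda\ge\xi-9F^2\ge0.99\xi$. With Step 4, this gives $0.9\bar\lambda\le\lambda\le1.1\bar\lambda$.

Furthermore $G/\|s\|=\sigma G/\lambda\le0.001\lambda$, and (16) gives $s^\top Hs\ge-0.011\lambda\|s\|^2$. By (19),
$$s^\top(H-B)s\ge0.9\lambda\|s\|^2 .$$
The true quadratic decreases by at most $0.007\lambda\|s\|^2$. On the other hand, $g^\top s\le0$ and (19) give $-m(s)\ge\lambda\|s\|^2/6$. $\square$

**Remark.** Step 4 also applies without sampling. Take $B=W$, $g=-Ge_1$, $\xi=\bar\lambda$ and $J=\lfloor V/(100\gamma^2)\rfloor$, with $\gamma\le\bar\lambda$. The plain solver then takes $\Omega(\kappa\bar\lambda/\gamma^2)$ steps, in a dimension of the same order. This matches Lemma 5 up to the logarithm and gives the lower bounds in the last column of the table in Section 1.

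### A.4 Convergence analysis

***Proof of Theorem 9:*** Put $\varrho=\frac12\sqrt{\epsilon/L}$. Then $\gamma=\sigma\varrho/24$, $\epsilon=2\sigma\varrho^2$, and the gradient error is at most $\sigma\varrho^2/8$.

Apply Corollary 7 conditionally on the past, with $\theta=1/8$ and failure probability $\delta/t_\epsilon$. With probability at least $1-\delta$, each of the first $t_\epsilon$ steps satisfies
$$\|Xs\|\le\tfrac\sigma8\max\{\varrho,\|s\|\}\,\|s\| .$$

If $\|s\|\ge\varrho$, Taylor's theorem gives
$$f(x+s)-f(x)-m(s)\le\Big(\frac18+\frac1{16}+\frac1{12}-\frac13\Big)\sigma\|s\|^3\le0 .$$
By Lemma 4, $f$ then decreases by at least $\frac\sigma6\|s\|^3$. Summing over these steps,
$$\sum(\|s\|/\varrho)^3\le24\Delta\sqrt L\,\epsilon^{-3/2}<t_\epsilon. \tag{21}$$
So a step with $\|s\|<\varrho$ occurs within $t_\epsilon$ iterations. For that step,
$$\|\nabla f(x+s)\|\le\|\nabla m(s)\|+\sigma\|s\|^2+\|Xs\|+\|g-\nabla f(x)\|+\frac L2\|s\|^2\le\Big(\frac1{24}+1+\frac18+\frac18+\frac14\Big)\sigma\varrho^2\le\epsilon .$$

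Finally, for each step put $u=\max\{1,\|s\|/\varrho\}$, so that $\lambda/\gamma\le24u$. By Lemma 5, the step costs at most $Cu^2\sqrt{\kappa/\gamma}\log(\kappa/\gamma)$ Lanczos steps. By (21), $\sum u^2\le t_\epsilon+1$, which gives the stated total. $\square$
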